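# The Price of Protecting the Total in Multivariate Poisson Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standardised squared error loss, improving on the maximum likelihood estimator of $p$ Poisson means harms the estimate of their sum. We determine how much harm is unavoidable when $p\to\infty$ and the empirical distribution of the means converges, together with its mean, to a non-exponential law on $(0,\infty)$. Consider permutation equivariant minimax estimators that save a fixed positive fraction of the risk, below an explicit ceiling. The least possible maximal bias for the sum is then $\exp\{-pI+o(p)\}$, and the least possible excess in its maximal risk is $\exp[-\exp\{pI+o(p)\}]$. Here $I$ is the Kullback–Leibler divergence of the limiting count distribution from the geometric distribution with the same mean. For the estimators of Clevenson–Zidek and Stoltenberg–Hjort, both quantities are of order $p$. The bounds and the ceiling are attained by an empirical Bayes estimator that depends only on $p$ and the tolerated bias, and that for large $p$ dominates maximum likelihood on the entire parameter space. For bounded means we also find the second-order term. For means bounded away from zero and infinity we solve the same problem without equivariance.

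## 1 Introduction

Suppose that $Y_1,\ldots,Y_p$ are independent Poisson counts with positive means $\theta_1,\ldots,\theta_p$, and put $Z=\sum_i Y_i$ and $\gamma=\sum_i\theta_i=p\bar\theta$. An estimator $\delta$ of $\theta$ also supplies the estimator $\delta_+=\sum_i\delta_i$ of $\gamma$. It therefore has two risk functions,
$$
R_0(\delta,\theta)=\mathrm E_\theta\sum_{i=1}^p\frac{(\delta_i-\theta_i)^2}{\theta_i}
\quad\text{and}\quad
R_+(\delta,\theta)=\mathrm E_\theta\frac{(\delta_+-\gamma)^2}{\gamma}.
$$
For the maximum likelihood estimator $Y$ these equal the minimax values $p$ and $1$. Unless another loss is named, *minimax* will mean that $R_0\le p$ for all $\theta$. Clevenson & Zidek (1975) showed that $R_0$ can be lowered everywhere when $p\ge2$. Further dominating estimators, with other points of attraction, are found in Ghosh, Hwang & Tsui (1983) and Chang & Shinozaki (2019).

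Stoltenberg & Hjort (2019) drew attention to what shrinkage does to the total. In Clevenson and Zidek's oil-well data the estimates add up to about 13, although 29 discoveries were observed. Stoltenberg and Hjort introduced the loss $L_c$, with risk $R_c=R_0+cR_+$, and proved that
$$
\delta^c=\frac{(1+c)Z}{p-1+(1+c)Z}\,Y
$$
is minimax and admissible under it. Hamura (2023) treats an entropy analogue of this loss.

The compromise is expensive for large $p$. If $c$ is fixed and $\bar\theta\to\lambda$, then $\delta^c$ asymptotically saves the fraction $\alpha=1/\{1+(1+c)\lambda\}$ of the risk $p$. Its total has bias about $-\alpha\lambda p$ and risk $R_+$ about $\alpha^2\lambda p$. The same authors examined rules that smooth towards the mean and keep the total intact, but these were not minimax. For four or more normal means there is no such conflict, since Lindley's estimator is minimax and preserves the sum; see Kubokawa & Strawderman (2013) on such benchmarked estimators.

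We ask how small the harm to the total can be made. For a tolerance $s\in(0,1]$, consider three kinds of protection, each required for all $\theta$:

- **(P1)** $|\mathrm E_\theta\,\delta_+-\gamma|\le s$.
- **(P2)** $R_c(\delta,\theta)\le p+c$ for $c=p/(4s)$.
- **(P3)** $R_+(\delta,\theta)\le 1+e^{-1/s}$.

Let $\mathcal M(s)$ be the class of minimax estimators satisfying *at least one* of these. Our lower bounds concern $\mathcal M(s)$. Our constructions satisfy all three, in the stronger form
$$
0\le Z-\delta_+\le s,\qquad R_c<p+c\ \text{ for }0\le c\le \frac p{4s},\qquad R_+\le1+e^{-1/s},
\tag{1.1}
$$
for all data and all $\theta$.

Let $p\to\infty$, with the empirical distribution of the $\theta_i$ converging, together with its mean, to a non-exponential law on $(0,\infty)$. Among symmetric, that is, permutation equivariant, estimators there is then a sharp threshold at $s=e^{-pI}$, for an explicit $I>0$. With exponentially less tolerance, only $o(p)$ of the risk can be saved. With exponentially more, one can save as much as an oracle that knows the distribution of the means and uses the best unbiased-in-total rule of the form $\delta_i=a(Y_i)$, with $a(0)=0$. By (P3), the price in maximal risk for the total thus drops from order $p$ to a doubly exponentially small amount, and we identify its inner exponent.

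Doing well at some parameter values under a bound on the maximal risk is a theme of Hodges & Lehmann (1952), Efron & Morris (1971) and Bickel (1983). Attaining oracle risks goes back to Robbins (1956). For Poisson means, see Brown, Greenshtein & Ritov (2013), Polyanskiy & Wu (2021) and Brick et al. (2026). That literature gives sharp regret rates under squared error loss, without imposing dominance over $Y$ or protection of the total. We know of no earlier determination of the price studied here.

Section 2 gives finite-sample bounds for all members of $\mathcal M(s)$. Section 3 shows how a rule that works well on a small set of data can be made to satisfy (1.1). The two are matched in Section 4, which contains the main theorem. Section 5 removes the symmetry requirement, and Section 6 has some concluding remarks.

## 2 Averaging over the proportions

Write $|y|=\sum_i y_i=p\bar y$, let $S_z$ be the set of count vectors with $|y|=z$, and let $\mu_z$ be the uniform distribution on $S_z$.

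Let $\delta$ be minimax. Then $\delta_i(y)=0$ whenever $y_i=0$, since otherwise the risk diverges as $\theta_i\to0$. Define
$$
Q(y)=\sum_{i:\,y_i\ge1}\frac{\{\delta_i(y)-y_i\}^2}{y_i}
\quad\text{and}\quad T(y)=|y|-\delta_+(y).
$$
Both $T^2$ and $\sum_i(\delta_i-y_i)^2$ are at most $|y|Q$.

As in Stoltenberg & Hjort (2019, Section 4), put $\theta=\gamma\pi$ with $\pi$ uniform on the simplex. Write $\mathrm E_\gamma$ for the resulting expectation, and $\bar R_0,\bar R_+$ for the averaged risks. Then $Z$ is Poisson with mean $\gamma$, and $Y$ given $Z=z$ has law $\mu_z$. The posterior mean of $1/\pi_i$ is $(z+p-1)/y_i$ when $y_i\ge1$.

The average shortfall in the total is $b(\gamma)=\mathrm E_\gamma T$. Since $R_+\le R_0\le p$ by Cauchy–Schwarz, the series defining $b$ converges absolutely for all $\gamma$. It may be differentiated termwise, giving $\gamma b'=\mathrm E_\gamma(Z-\gamma)T$. Using $\sum_{y_i\ge1}\delta_i^2/y_i=Q+|y|-2T$, we obtain
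$$
\gamma(\bar R_0-p)=\mathrm E_\gamma\{(Z+p-1)Q\}-2(p-1)b-2\gamma b',
\tag{2.1}
$$
$$
\gamma(\bar R_+-1)=\mathrm E_\gamma T^2-2\gamma b'.
\tag{2.2}
$$
We treat these by the differential inequality method of Hodges & Lehmann (1951).

**Theorem 1.** *Let $p\ge2$. Every minimax estimator other than $Y$ has $b(\gamma)>0$ for all $\gamma>0$. If $\delta\in\mathcal M(s)$, then for all $\gamma$ and $z$,*
$$
b(\gamma)\le8s(1+\gamma)^{1/2}\quad\text{and}\quad \mu_z(Q)\le44\,p(z+2)s.
\tag{2.3}
$$

*Proof.* Minimaxity and (2.1) give
$$
\mathrm E_\gamma\{(Z+p-1)Q\}\le 2(p-1)b+2\gamma b'=2\gamma^{2-p}(\gamma^{p-1}b)'.
\tag{2.4}
$$
The left side is positive unless $\delta=Y$. Integrating from zero proves the first claim.

Under (P1) we have $b\le s$. Under (P2), put $m=(p-1)/(1+c)\le4s$. Both expectations in (2.1)–(2.2) are at least $b^2$, so
$$
0\le\gamma(p+c-\bar R_c)\le(1+c)(2\gamma b'+2mb-b^2).
\tag{2.5}
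$$
If $u=b-2m$ were positive somewhere, it would increase from there on, with $(1/u)'\le-1/(2\gamma)$. This would eventually make $1/u$ negative. Hence $b\le2m\le8s$.

Under (P3), equation (2.2) gives $2\gamma b'\ge b^2-\gamma e^{-1/s}$. Suppose that $b(\gamma_0)>8s(1+\gamma_0)^{1/2}$, and put $\gamma_1=\gamma_0e^{1/(2s)}$. For $\gamma\le\gamma_1$,
$$
\gamma e^{-1/s}\le\gamma_0e^{-1/(2s)}\le8s^2\gamma_0<\tfrac12 b(\gamma_0)^2 .
$$
So $b$ increases on $[\gamma_0,\gamma_1]$ and satisfies $4\gamma b'\ge b^2$ there. This yields the contradiction $1/b(\gamma_1)\le1/b(\gamma_0)-1/(8s)<0$.

Finally, let $z\ge1$, the case $z=0$ being trivial. For $\gamma\in[z,z+1]$ we have $(z+p-1)/\gamma\ge1$, and $\Pr(Z=z)\ge1/\{e(z+1)^{1/2}\}$ by Stirling's bound. Divide (2.4) by $\gamma$, integrate over this interval and use $b\ge0$:
$$
\frac{\mu_z(Q)}{e(z+1)^{1/2}}\le2p\max_{[z,z+1]}b\le16ps(z+2)^{1/2}.
$$
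Since $16e<44$, the proof is complete. ∎

The first claim parallels the admissibility of multinomial frequencies (Olkin & Sobel, 1979). The bound (2.3) is what we need below. It says that $\delta$ can differ appreciably from $Y$ only on a fraction of $S_z$ of size $s$, up to polynomial factors.

## 3 Minimax estimators that nearly preserve the total

We now prove a converse to that statement. Call $d$ *total-preserving* if $d_i\ge0$, $d_+(y)=|y|$, and $d_i(y)=0$ whenever $y_i=0$. With $e_i$ the $i$th unit vector, define
$$
\Delta_d(x)=\sum_{i=1}^p\frac{d_i(x+e_i)^2}{x_i+1}-|x|-p.
$$
We use the identity $\mathrm E_\theta\,u(Y)/\theta_i=\mathrm E_\theta\,u(Y+e_i)/(Y_i+1)$, valid for nonnegative $u$ that vanish when $y_i=0$ (Hudson, 1978). It gives $R_0(d,\theta)=p+\mathrm E_\theta\Delta_d(Y)$. Note that $\Delta_d$ is convex in $d$, and that its values on $S_z$ involve $d$ only on $S_{z+1}$.

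### 3.1 Paying for a small excess.

A very slight shrinkage of the total absorbs a small positive $\Delta_d$. Put
$$
s_0=0\quad\text{and}\quad s_j=\min\{s,\ \tfrac12s(1+s\log j)\}\quad\text{for }j\ge1.
$$

**Lemma 1.** *Let $p\ge11$, and let $d$ be total-preserving with $\Delta_d(x)\le s/(|x|+1)-V(x)$ for all $x$, where $V\ge0$. Then $\delta=(1-s_Z/Z)\,d$, with $\delta(0)=0$, satisfies (1.1), and*
$$
R_0(\delta,\theta)\le p-\mathrm E_\theta\big[\{Z/(Z+1)\}^2V(Y)\big].
$$

*Proof.* Clearly $Z-\delta_+=s_Z\in[0,s]$. Put $J=Z+1$ and $U_j=s_j^2/j-2(s_j-s_{j-1})$. The identity above gives $R_+-1=\mathrm E_\theta U_J$ and
$$
R_0-p=\mathrm E_\theta\Big[U_J-(p-1)\Big(2-\frac{s_J}J\Big)\frac{s_J}J+\Big(1-\frac{s_J}J\Big)^2\Delta_d(Y)\Big].
$$
We have $U_1<0$. For $2\le j\le e^{1/s}$ we have $s_j-s_{j-1}\ge s^2/(2j)$, so $U_j\le0$. Also, $U_j\le s^2/j$ for every $j$. Hence $R_+\le1+e^{-1/s}$.

Since $s/2\le s_J\le1$, the two formulae also give
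$$
R_c-p-c\le\mathrm E_\theta\Big[\frac sJ\Big\{(1+c)s-\frac{p-1}2+1\Big\}-\Big(1-\frac1J\Big)^2V(Y)\Big].
$$
For $0\le c\le p/(4s)$, the expression in braces is at most $5/2-p/4<0$. ∎

### 3.2 Spreading an excess over the simplex.

The next estimator gains on an arbitrary set, at a cost elsewhere proportional to the size of that set. Obtaining risk bounds from positive functions and a Markov generator is in the tradition of Brown (1971), Stein (1981) and Johnstone (1984).

**Lemma 2.** *For every set $C$ of count vectors there is a total-preserving $d$ such that*
$$
\Delta_d(x)\le\frac p{z+1}\{\mu_z(C)-\tfrac12 1_C(x)\}\quad\text{for all }z\text{ and all }x\in S_z .
$$
*If $C$ is permutation invariant, then $d$ is symmetric.*

*Proof.* Fix $z$. For a function $h$ on $S_z$ and $y\in S_{z+1}$, put $\bar h(y)=\sum_jy_jh(y-e_j)/(z+1)$. Define
$$
\mathcal Lh(x)=\sum_i(x_i+1)\{\bar h(x+e_i)-h(x)\}
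=\sum_{i\ne j}\frac{(x_i+1)x_j}{z+1}\{h(x+e_i-e_j)-h(x)\}.
$$
This is the generator of a Moran chain on $S_z$. It is irreducible and has symmetric rates, so it is self-adjoint in $L^2(\mu_z)$.

Its spectrum is classical (see Khare & Zhou, 2009), and we recall the calculation. Let $h(x)=(x)_\nu=\prod_i(x_i)_{\nu_i}$ be a product of falling factorials, of total degree $k$. Then $\bar h(y)=(z+1-k)(y)_\nu/(z+1)$, and
$$
\sum_i(x_i+1)(x+e_i)_\nu=(z+p+k)(x)_\nu+\sum_i\nu_i^2(x)_{\nu-e_i}.
$$
Thus $\mathcal L$ multiplies polynomials of degree $k$ by $-k(k+p-1)/(z+1)$, modulo those of lower degree. Polynomials exhaust the functions on $S_z$. With $\zeta=p/(z+1)$, it follows that $\langle v,\mathcal Lv\rangle\le-\zeta\|v\|^2$ whenever $\mu_z(v)=0$.

Let $\omega$ be the largest eigenvalue of $\mathcal L+\frac12\zeta1_C$. By the Perron–Frobenius theorem it has a positive eigenfunction $h$, unique up to scale. Write $h=h_0+v$, with $h_0=\mu_z(h)$. Since $h^2\le2h_0^2+2v^2$,
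$$
\omega\|h\|^2\le-\zeta\|v\|^2+\zeta\mu_z(C)h_0^2+\zeta\|v\|^2,
$$
so $\omega\le\zeta\mu_z(C)$. For $y\in S_{z+1}$ define
$$
d_i(y)=(z+1)\frac{y_i\,h(y-e_i)^{-1/2}}{\sum_jy_j\,h(y-e_j)^{-1/2}},
$$
reading terms with a zero count as zero. Jensen's inequality gives $d_i(y)^2\le y_i^2\,\bar h(y)/h(y-e_i)$. Hence $\Delta_d\le\mathcal Lh/h=\omega-\frac12\zeta1_C$ on $S_z$. The symmetry claim follows from the uniqueness of $h$. ∎

### 3.3 Using a good rule on a small set.

Write $n=\log p$. Let $\mathcal Y=\{y:1/n\le\bar y\le n\}$, and define $\mathcal Y'$ likewise with $2n$ in place of $n$. We consider rules that divide the total in proportion to $y_iw_{i,y_i}(y)$. The weights $w_{i,k}(y)$, for $i\le p$ and $k\ge1$, are called *stable* if
$$
n^{-3}\le w_{i,k}(y)\le n^3,\quad k|w_{i,k}(y)-1|\le n^3,\quad |w_{i,k}(y)-w_{i,k}(y')|\le n^3/p
\tag{3.1}
$$
for all $y,y'\in\mathcal Y'$ with $\|y-y'\|_1=1$. Put
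$$
A_1(y)=\frac1p\sum_{i:\,y_i\ge1}y_iw_{i,y_i}(y),\qquad
A_2(y)=\frac1p\sum_i(y_i+1)w_{i,y_i+1}(y)^2,
$$
and $\rho_{i,k}=\bar y\,w_{i,k}/A_1$. The rule is $y_i\rho_{i,y_i}(y)$, and its estimated relative saving is
$$
W(y)=\frac1p\sum_i(y_i+1)\{1-\rho_{i,y_i+1}(y)^2\}=1+\bar y-\bar y^2\frac{A_2(y)}{A_1(y)^2}.
\tag{3.2}
$$

**Theorem 2.** *There is an absolute constant $p_0$ such that the following holds for $p\ge p_0$, $0<s\le1$ and any stable weights. Let $B\subset\{y\in\mathcal Y:W(y)\ge1/n\}$ satisfy*
$$
\mu_z(B)\le s\exp(-p^{2/5})\quad\text{for all }z.
\tag{3.3}
$$
*Then there is an estimator satisfying (1.1) and, for all $\theta$,*
$$
1-R_0(\delta,\theta)/p\ge(1-p^{-1/6})\,\mathrm E_\theta\{W(Y)1_B(Y)\}.
$$
*It is symmetric if the weights do not depend on $i$ and both they and $B$ are permutation invariant.*

*Proof.* We take $p$ large, and let $\widetilde O$ hide absolute constants and fixed powers of $n$.

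On $\mathcal Y'$, the quantities $A_1$, $1/A_1$, $A_2$ and $\rho_{i,k}$ are $\widetilde O(1)$. By (3.1), both $kw_{i,k}$ and $kw_{i,k}^2$ equal $k+\widetilde O(1)$. In a unit step of $y$, change first the weights and then the one summand whose count has moved. Each change alters $A_1$ and $A_2$ by $\widetilde O(1/p)$. Hence a unit step within $\mathcal Y'$ alters $W$ and every $\rho_{i,k}$ by $\widetilde O(1/p)$.

Let $a=p^{-1/4}$ and $r=\lceil p^{1/3}\rceil$, and let $D(y)$ be the $\ell_1$ distance from $y$ to $B$. Put
$$
\chi(y)=e^{-aD(y)}1\{D(y)\le r\},\qquad C=\{y:D(y)\le r+1\}.
$$
The set $C$ and its neighbours lie in $\mathcal Y'$, and $W\ge1/n-\widetilde O(r/p)\ge1/(2n)$ on $C$. At most $(2p+1)^{r+1}$ points lie within distance $r+1$ of a given point, and $1\le|S_{z+1}|/|S_z|\le p$. Therefore
$$
\mu_z(C)\le(2r+3)\{p(2p+1)\}^{r+1}s\exp(-p^{2/5})\le s .
\tag{3.4}
$$

The estimator $d^{(1)}_i(y)=y_i\{1-\chi(y)+\chi(y)\rho_{i,y_i}(y)\}$ is total-preserving. By convexity of the square,
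$$
\Delta_{d^{(1)}}(x)\le\sum_i(x_i+1)\chi(x+e_i)\{\rho_{i,x_i+1}(x+e_i)^2-1\}.
$$
The right side vanishes off $C$. On $C$ we have $\sum_i(x_i+1)=\widetilde O(p)$ and $|\chi(x+e_i)-\chi(x)|\le2a\chi(x)+e^{-ar}$. There the right side is at most
$$
\chi(x)\{-pW(x)+\widetilde O(p^{3/4})\}+\widetilde O(pe^{-ar}).
$$
Since $W\ge1/(2n)$ on $C$, $\chi=1$ on $B$, and $ar\ge p^{1/12}$, we obtain
$$
\Delta_{d^{(1)}}\le p^{-3}1_C-(1-p^{-1/5})pW1_B .
$$

Let $d^{(2)}$ be the estimator of Lemma 2 for the set $C$, and put $d=(1-1/p)d^{(1)}+d^{(2)}/p$. On $C$ we have $1/\{2(|x|+1)\}\ge p^{-3}$, so the gain from $d^{(2)}$ removes the term $p^{-3}1_C$. Convexity and (3.4) give
$$
\Delta_d(x)\le\frac s{|x|+1}-(1-1/p)(1-p^{-1/5})pW(x)1_B(x).
$$
Now apply Lemma 1, noting that $\{Z/(Z+1)\}^2\ge1-2n/p$ on $B$. ∎

## 4 Empirical Bayes and the exact price

### 4.1 The ceiling and the exponent.

For each $p$, let $\theta$ be a parameter vector whose coordinates have empirical distribution $G_p$. We assume that
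$$
G_p\to G\ \text{weakly},\qquad G\{(0,\infty)\}=1,\qquad \bar\theta\to\lambda=\int t\,\mathrm dG(t)<\infty .
\tag{4.1}
$$
Let $P_t(k)$ denote the Poisson probabilities with mean $t$. Put $f_k=\int P_t(k)\,\mathrm dG(t)$ and $q_k=\lambda^k/(1+\lambda)^{k+1}$, and define
$$
A=\sum_{k\ge1}\frac{kf_k^2}{f_{k-1}},\qquad
\Gamma=1+\lambda-\frac{\lambda^2}A,\qquad
I=\sum_{k\ge0}f_k\log\frac{f_k}{q_k}.
$$
The corresponding quantities for $G_p$ are written $f_{p,k}$, $q_{p,k}$ and $I_p$. For $G$ of bounded support, also put
$$
\sigma^2=\int\mathrm{Var}_{X\sim P_t}\{\log(f_X/q_X)\}\,\mathrm dG(t).
$$

By Cauchy–Schwarz, every Poisson mixture satisfies
$$
kf_k^2/f_{k-1}\le(k+1)f_{k+1}.
\tag{4.2}
$$
Hence $A<\lambda$ and $\Gamma<1$. Cauchy–Schwarz also gives $\lambda^2\le A(1+\lambda)$, with equality only for geometric $f$. So $\Gamma$ and $I$ are both positive, except for exponential $G$, where both vanish.

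Let $N_k=p\hat f_k$ be the number of coordinates of $y$ equal to $k$, and let $K(y)$ be the number of distinct values in $y$. The statistic that governs the threshold is
$$
\ell(y)=\log|S_{|y|}|-\log\frac{p!}{\prod_kN_k!}.
$$
Thus $e^{-\ell(y)}$ is the $\mu_{|y|}$-probability of the permutation orbit of $y$. We shall use the weights
$$
w_{i,k}=w_k=\frac{\hat f_k+1/n}{\hat f_{k-1}+1/n},
\tag{4.3}
$$
a regularised form of Robbins's rule for the present loss. The following facts are proved in the Appendix.

**Lemma 3.** *The weights (4.3) are stable for large $p$. Under (4.1), $W(Y)\to\Gamma$ and $\ell(Y)/p\to I$ in probability, and $K(Y)=O_{\rm pr}(p^{1/2})$. If the $\theta_i$ are also uniformly bounded, then $K(Y)=O_{\rm pr}(\log p)$ and $\{\ell(Y)-pI_p\}/p^{1/2}\to_d\mathrm N(0,\sigma^2)$, with $\sigma>0$.*

### 4.2 The threshold.

The largest relative saving available at $\theta$ is
$$
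g_p(s)=\sup\{1-R_0(\delta,\theta)/p:\ \delta\in\mathcal M(s),\ \delta\text{ symmetric}\}.
$$

**Theorem 3.** *Assume (4.1), let $s=s_p\in(0,1]$, and put $\kappa=\log(1/s)$.*

*(i) If $\limsup\kappa/p<I$, then $g_p(s)\to\Gamma$. If $\liminf\kappa/p>I$, then $g_p(s)\to0$.*

*(ii) If the $\theta_i$ are uniformly bounded and $(\kappa-pI_p)/p^{1/2}\to x$, then $g_p(s)\to\Gamma\,\Phi(-x/\sigma)$, where $\Phi$ is the standard normal distribution function.*

*All these limits are attained by a symmetric estimator $\hat\delta$ that depends only on $p$ and $s$, and that satisfies (1.1) for all $p$ above an absolute constant.*

*Proof.* We first bound the saving of an arbitrary sequence of symmetric $\delta\in\mathcal M(s)$. Put $\tau=\lambda/A>1$ and
$$
\Lambda=\frac1p\Big\{\sum_i\frac{(\delta_i-\theta_i)^2}{\theta_i}-2(\tau-1)(\delta_+-\gamma)\Big\}
=(2\tau-1)\bar\theta+\frac1p\sum_i\Big(\frac{\delta_i^2}{\theta_i}-2\tau\delta_i\Big).
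$$
Then $\Lambda\ge-(\tau-1)^2\bar\theta$. Either (P1) holds or $R_+\le5$, so the bias of $\delta_+$ at $\theta$ is $O(p^{1/2})$. Hence $R_0/p=\mathrm E_\theta\Lambda+o(1)$.

Symmetry forces equal counts to receive equal estimates, and minimaxity forces zero counts to receive zero. Let $D_k=\sum_{i:Y_i=k}1/\theta_i$. Minimising over the common estimate for each count gives
$$
\Lambda\ge(2\tau-1)\bar\theta-\frac{\tau^2}p\sum_{k\ge1:\,N_k>0}\frac{N_k^2}{D_k}.
$$
For fixed $k$ we have $N_k/p\to f_k$ in probability. Truncating $1/\theta_i$ and applying the law of large numbers gives
$$
D_k/p\ge\int t^{-1}P_t(k)\,\mathrm dG(t)-o_{\rm pr}(1)=f_{k-1}/k-o_{\rm pr}(1).
$$
For the tail of the sum, use $N_k^2/D_k\le\sum_{i:Y_i=k}\theta_i$, whose mean is $p(k+1)f_{p,k+1}$. By (4.1), the series $\sum_kkf_{p,k}$ have uniformly small tails. Consequently
$$
\Lambda\ge(2\tau-1)\lambda-\tau^2A-o_{\rm pr}(1)=1-\Gamma-o_{\rm pr}(1).
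\tag{4.4}
$$

A stronger bound holds on the event $F=\{\ell(Y)\le\kappa-8\log p,\ Z\le p^2\}$. Since $Q$ is constant on orbits, Theorem 1 gives
$$
Q(y)\le44\,p(|y|+2)\,s\,e^{\ell(y)} .
$$
So $ZQ\to0$ on $F$, and therefore $T\to0$ and $\sum_i(\delta_i-Y_i)^2\to0$ there. For fixed $\eta>0$,
$$
\frac1p\sum_{i:\,\theta_i>\eta}\frac{(Y_i-\theta_i)^2}{\theta_i}=G_p\{(\eta,\infty)\}+o_{\rm pr}(1),
$$
since the summands have mean one and variance at most $2+1/\eta$. Also, $(Z-\gamma)/p\to0$ in probability. Letting $\eta\downarrow0$ shows that $\Lambda\ge1-o_{\rm pr}(1)$ on $F$. As $\Lambda$ is bounded below, this and (4.4) yield
$$
g_p(s)\le\Gamma\Pr\nolimits_\theta\{\ell(Y)>\kappa-8\log p\}+o(1).
\tag{4.5}
$$

For the construction, take the weights (4.3) and
$$
B=\{y\in\mathcal Y:\ W(y)\ge1/n,\ \ \ell(y)\ge\kappa+p^{2/5}+3K(y)\log p\}.
$$
An orbit with $K$ distinct values is specified by $K$ pairs, each consisting of a value and its multiplicity. For $z\le np$ and large $p$, the set $S_z$ thus contains at most $\{(z+1)p\}^K\le(p^3/2)^K$ such orbits. Each one in $B$ has probability at most $s\exp(-p^{2/5})p^{-3K}$. Summing over $K\ge1$ verifies (3.3).

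Let $\hat\delta$ be the estimator supplied by Theorem 2. Since $W(Y)\to\Gamma$ in probability and $\Pr_\theta(Y\in\mathcal Y)\to1$,
$$
1-R_0(\hat\delta,\theta)/p\ge\Gamma\Pr\nolimits_\theta\{\ell(Y)\ge\kappa+p^{2/5}+3K(Y)\log p\}-o(1).
\tag{4.6}
$$
By Lemma 3, the probabilities in (4.5) and (4.6) have the same limit. It is $1$, $0$ and $\Phi(-x/\sigma)$ in the three respective cases. ∎

The normal transition in (ii) is analogous to the one found by Strassen (1962) in source coding.

To express the theorem as a price, consider the symmetric minimax estimators with $R_0(\delta,\theta)\le(1-\alpha)p$ at the given $\theta$. Over this class, define three quantities:

- $\beta_p$ is the infimum of the maximal absolute bias of $\delta_+$.
- $\varepsilon_p$ is the infimum of $\sup R_+-1$.
- $c_p$ is the supremum of those $c$ for which some member is minimax under $L_c$.

The maximal bias and risk are taken over the whole parameter space.

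**Corollary.** *Assume (4.1) and fix $\alpha$ with $0<\alpha<\Gamma$. Then each of*
$$
\log(1/\beta_p),\qquad\log\log(1/\varepsilon_p),\qquad\log c_p
$$
*equals $pI+o(p)$. If the $\theta_i$ are uniformly bounded, each equals*
$$
pI_p-\sigma p^{1/2}\,\Phi^{-1}(\alpha/\Gamma)+o(p^{1/2}).
$$
*If instead $\alpha>\Gamma$, every sequence of estimators in the class has $\liminf R_+(\delta,\theta)/p>0$.*

*Proof.* Choose $s$ so that the limit in Theorem 3 exceeds $\alpha$. Then $\hat\delta$ eventually belongs to the class, so $\beta_p\le s$, $\varepsilon_p\le e^{-1/s}$ and $c_p\ge p/(4s)$.

If the limit is below $\alpha$, the class is eventually disjoint from $\mathcal M(s)$, and the three inequalities are reversed. For $c_p$, this uses the fact that minimaxity under $L_0$ and $L_c$ implies minimaxity for all intermediate penalties. The expansions follow.

The proof of (4.4) used only symmetry and minimaxity of $\delta$. Taking expectations there gives
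$$
2(\tau-1)(\gamma-\mathrm E_\theta\delta_+)/p\ge\alpha-\Gamma-o(1).
$$
The last claim follows from $R_+\ge(\mathrm E_\theta\delta_+-\gamma)^2/\gamma$. ∎

**Example 4.1.** Let every $\theta_i$ equal $\lambda$. Then $\Gamma=1-\lambda/(e^\lambda-1)$, and the limiting rule divides the total evenly among the nonzero cells. Smoothing towards the mean is thus compatible with exact minimaxity when $p$ is large.

For $\lambda=2$ we have $\Gamma\approx0.687$ and $I\approx0.205$. The Clevenson–Zidek estimator asymptotically saves a third of the risk, removes a third of the total, and has $R_+\sim2p/9$. With $s=e^{-p/5}$, the estimator $\hat\delta$ asymptotically saves 68.7% of the risk. It never changes the total by more than $e^{-p/5}$, and it has $R_+\le1+\exp(-e^{p/5})$ everywhere. With $s=e^{-0.21p}$, no symmetric member of $\mathcal M(s)$ saves a positive limiting fraction.

## 5 Estimators without symmetry

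An estimator may be tailored to a prior guess at the whole vector $\theta$. Let $g_p^*(s)$ be the supremum of $1-R_0(\delta,\theta)/p$ over all of $\mathcal M(s)$. The same phenomenon occurs, with the constants
$$
A^*=\int t(1-e^{-t})\,\mathrm dG(t),\qquad\Gamma^*=1+\lambda-\lambda^2/A^*,
$$
$$
I^*=\int\mathrm E_{X\sim P_t}\log\frac{P_t(X)}{q_X}\,\mathrm dG(t),\qquad
\sigma^{*2}=\int\mathrm{Var}_{X\sim P_t}\Big\{\log\frac{P_t(X)}{q_X}\Big\}\,\mathrm dG(t).
$$
Write $I_p^*$ for $I^*$ computed from $G_p$. Summing (4.2) shows that $\Gamma^*\ge\Gamma$.

**Theorem 4.** *Assume (4.1), with all $\theta_i$ in a fixed compact subset of $(0,\infty)$. Then statements (i) and (ii) of Theorem 3 hold for $g_p^*(s)$, with the starred constants. The limits are attained by estimators that depend on the target $\theta$ and satisfy (1.1) for large $p$. The Corollary likewise holds without symmetry, with the starred constants.*

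*Proof.* Put $\ell^*(y)=\log\{|S_{|y|}|\Pr_\theta(Y=y)\}$. By (A.2) in the Appendix,
$$
\ell^*(Y)=\sum_i\log\{P_{\theta_i}(Y_i)/q_{p,Y_i}\}+O_{\rm pr}(\log p).
$$
The summands have uniformly bounded third moments. Hence $\{\ell^*(Y)-pI_p^*\}/p^{1/2}\to_d\mathrm N(0,\sigma^{*2})$. Here $I_p^*\to I^*$, and $\sigma^*>0$ because no Poisson law is geometric.

Define $\Lambda$ as before, with $\tau=\lambda/A^*>1$. Minimising coordinate by coordinate gives
$$
\Lambda\ge(2\tau-1)\bar\theta-\frac{\tau^2}p\sum_i\theta_i1\{Y_i\ge1\}=1-\Gamma^*+o_{\rm pr}(1),
$$
which replaces (4.4). Define $F$ with $\ell^*$ in place of $\ell$. Then Theorem 1 gives
$$
\mathrm E_\theta(Q1_F)\le s^{-1}p^{-8}\sum_{z\le p^2}\mu_z(Q)=O(p^{-3}).
$$
So $ZQ1_F\to0$ in probability, which is all that was needed for $\Lambda\ge1-o_{\rm pr}(1)$ on $F$. Thus (4.5) holds with $g_p^*$, $\Gamma^*$ and $\ell^*$.

For the construction, take $w_{i,k}=\theta_i/k$ for $k\le n$, and $w_{i,k}=1$ otherwise. These weights are stable for large $p$. With probability tending to one, $\max_iY_i+1\le n$, as shown in the Appendix. On that event
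$$
A_1=\frac1p\sum_i\theta_i1\{Y_i\ge1\}\quad\text{and}\quad A_2=\frac1p\sum_i\frac{\theta_i^2}{Y_i+1}.
$$
Both converge in probability to $A^*$, so $W(Y)\to\Gamma^*$.

Let $B$ consist of those $y\in\mathcal Y$ with $W(y)\ge1/n$ and $\ell^*(y)\ge\kappa+p^{2/5}$. Then
$$
\mu_z(B)=\sum_{y\in B\cap S_z}\Pr\nolimits_\theta(Y=y)\,e^{-\ell^*(y)}\le s\exp(-p^{2/5}).
$$
Theorem 2 gives a saving of at least $\Gamma^*\Pr_\theta\{\ell^*(Y)\ge\kappa+p^{2/5}\}-o(1)$, which matches the upper bound. The proof of the Corollary now applies unchanged. ∎

For degenerate $G$ the starred and unstarred constants coincide. The impossibility statement in Example 4.1 therefore holds for every member of $\mathcal M(s)$.

## 6 Concluding remarks

*A. Optimality of $\delta^c$ on average.* Let $\delta$ be minimax under both $L_0$ and $L_c$, for any $c\ge0$. The proof of Theorem 1 gives $0\le b\le2m$, and integrating (2.5) yields, for $u\ge1$,
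$$
\int_1^u\{p+c-\bar R_c(\gamma)\}\,\mathrm d\gamma\le\frac{(p-1)^2}{1+c}\log u+4(p-1).
$$
The risk formula of Stoltenberg & Hjort (2019, Section 3.2) shows that $\delta^c$ attains the leading term as $u\to\infty$. This agrees with Theorem 3. Uniformly random proportions produce an exponential $G$, which is the one case with $\Gamma=0$.

*B. The second exponential.* In Lemma 1 the shortfall grows from $s/2$ to $s$ in steps of about $s^2/(2j)$. While it grows, it makes no positive contribution to the unbiased estimate of $R_+-1$. The harmonic series diverges so slowly that the growth lasts until $j=e^{1/s}$. The treatment of (P3) in Theorem 1 is the matching obstruction.

*C. Moderate dimensions.* Theorem 1 holds for every $p\ge2$, whereas the constructions need $p$ very large and involve an eigenvector on a large state space. They establish what is possible, and are not proposed for data sets of the oil-well size. We do not claim that $\hat\delta$ is admissible. A simple Bayes estimator with the same threshold would be of interest.

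## Appendix

Here we prove Lemma 3.

*Stability.* The weights (4.3) lie in $[1/(n+1),n+1]$. They satisfy $k|w_k-1|\le nk(\hat f_k+\hat f_{k-1})\le n(\bar y+1)$. A unit step changes each $\hat f_k$ by at most $1/p$, and hence $w_k$ by at most $n(n+2)/p$. So (3.1) holds for large $p$.

*The limit of $W$.* We have $f_{p,k}\to f_k$ and $\mathrm{Var}\,\hat f_k\le f_{p,k}/p$, so $\sup_k|\hat f_k-f_{p,k}|=O_{\rm pr}(p^{-1/2})$. The $k$th terms of $A_1=\sum_kk\hat f_kw_k$ and $A_2=\sum_kk\hat f_{k-1}w_k^2$ therefore both tend in probability to $kf_k^2/f_{k-1}$.

With probability tending to one, the supremum is at most $1/(3n)$. Then $w_k\le2v_k$ for all $k$, where $v_k=\max(1,f_{p,k}/f_{p,k-1})$. By (4.2), the means of $k\hat f_kv_k$ and $k\hat f_{k-1}v_k^2$ are at most
$$
kf_{p,k-1}+kf_{p,k}+(k+1)f_{p,k+1}.
$$
These series have uniformly small tails by (4.1). Hence $A_1$ and $A_2$ tend to $A$ in probability, and (3.2) gives $W\to\Gamma$.

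*First-order behaviour of $\ell$.* Since $K(K-1)/2\le Z$, we have $K=O_{\rm pr}(p^{1/2})$. Let $H$ denote entropy, and put $\psi(u)=(1+u)\log(1+u)-u\log u$. Stirling's formula, with $|S_z|=\binom{z+p-1}{z}$, gives
$$
\log|S_Z|=p\psi(\bar Y)+O_{\rm pr}(\log p),\qquad
\log\frac{p!}{\prod_kN_k!}=pH(\hat f)+O(K\log p).
\tag{A.1}
$$
Because $-u\log u\le2u\log k+k^{-2}$, the terms of $H(\hat f)$ with $k>M\ge3$ add up to at most $(2\bar Y\log M+1)/M$. Thus $H(\hat f)\to H(f)$ in probability, and $\ell/p\to\psi(\lambda)-H(f)=I$.

*Second-order behaviour of $\ell$.* Suppose that $\theta_i\le t_0$ for all $i$ and $p$, and put $M=\lfloor\log p\rfloor$. Then
$$
\Pr\nolimits_\theta(\max_iY_i\ge M)\le p\sum_{k\ge M}f_{p,k}\le p\,t_0^M/M!\to0,
$$
so $K=O_{\rm pr}(\log p)$. The quantity $-p^{-1}\sum_i\log q_{p,Y_i}$ is the tangent to $\psi$ at $\bar\theta$, evaluated at $\bar Y$. Since $\bar Y-\bar\theta=O_{\rm pr}(p^{-1/2})$, it follows that
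$$
\log|S_Z|=-\sum_i\log q_{p,Y_i}+O_{\rm pr}(\log p).
\tag{A.2}
$$
When $\max_iY_i<M$, we also have
$$
0\le\sum_k\hat f_k\log\frac{\hat f_k}{f_{p,k}}\le\sum_{k<M}\frac{(\hat f_k-f_{p,k})^2}{f_{p,k}}+\sum_{k\ge M}f_{p,k},
$$
and the right side has mean $O(M/p)$. Together with (A.1) and (A.2), this gives
$$
\ell(Y)=\sum_i\xi_p(Y_i)+O_{\rm pr}(\log^2p),\qquad\xi_p(k)=\log(f_{p,k}/q_{p,k}).
$$
The sum has mean $pI_p$. Since $e^{-t_0}\bar\theta^k/k!\le f_{p,k}\le1$, we have $|\xi_p(k)|=O\{(1+k)^2\}$ uniformly in $p$. The summands thus have bounded third moments, and their average variance tends to $\sigma^2$. Lyapunov's theorem gives the normal limit. Finally, $f$ has lighter than geometric tails, so $\log(f_k/q_k)$ is not constant and $\sigma>0$. ∎
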